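\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode,booktabs,xspace}
\usepackage{hyperref}

\newcommand{\cafe}{\texttt{CAFe}\xspace}
\newcommand{\cafes}{\texttt{CAFe-S}\xspace}
\newcommand{\dcgd}{\texttt{DCGD}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Distributed Learning
with Compressed Aggregate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed learning systems compress client uploads to save bandwidth.
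In Compressed Aggregate Feedback (\cafe), due to Ortega, Huang, Li and
Jafarkhani, each client compresses its update after subtracting the
server's previous step. Their main theorem gives a non-convex convergence
bound that is $1-\omega$ times the bound for direct compression at the
same learning rate, where $\omega$ is the compression parameter. Its proof
uses three lemmas and a Lyapunov function to follow the compression error
from round to round. We give a short direct proof with the same
assumptions, constant and range of learning rates. We expand the
compression inequality, apply smoothness from the current model to both
the next and the previous model, and sum. No recursion for the error and
no auxiliary lemma is needed. The equality case of this proof shows that
the constant is attained at the largest admissible learning rate, and that
the bound fails for every larger one.
\end{abstract}

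\section{Introduction}\label{sec-intro}
Consider a server and $N$ clients that jointly train a model $x\in\R^d$.
Client $n$ holds a differentiable loss $f_n\colon\R^d\to\R$, and the
common goal is to minimize
\begin{equation}
  f(x)=\frac1N\sum_{n=1}^N f_n(x).
\end{equation}
When uplink bandwidth is scarce, the clients send compressed updates.
Error feedback compensates for the resulting distortion, but in its usual
forms it asks every client to keep a vector between rounds.

Ortega, Huang, Li and Jafarkhani~\cite{cafe,cafe0} avoid this storage with
\cafe, in which the server's last step serves as a predictor for all
clients. Their main result~\cite[Theorem~2]{cafe} bounds the average
squared gradient norm for a smooth, possibly non-convex $f$. What makes it
harder than the other results of~\cite{cafe} is that the predictor carries
the compression error of the preceding round. Their proof therefore
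relates each error to the one before it.

This relation can be dispensed with. The predictor is $x^k-x^{k-1}$, a
difference of two models. Whatever errors went into it, smoothness bounds
its inner product with $\nabla f(x^k)$ by $f(x^k)-f(x^{k-1})$ plus a
multiple of its squared length. The new step $x^{k+1}-x^k$ can be treated
in the same way. The compression inequality then becomes a bound on
$\sqn{\nabla f(x^k)}$ by terms that telescope.

The contributions of this paper are the following.
\begin{itemize}
  \item \textbf{A Direct Proof:} We prove the \cafe{} theorem at full
  strength by summing one inequality. Beyond the hypotheses, the proof
  uses only the convexity of $\sqn{\cdot}$ and the fact that a
  non-negative sequence cannot keep falling by a fixed amount.
  \item \textbf{Tightness:} We exhibit a two-client instance on which that
  inequality is an equality in every round. It shows that the learning
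  rate condition is exactly the one under which the bound holds.
\end{itemize}

Section~\ref{sec-related} compares our argument with earlier ones, and
Section~\ref{sec-framework} recalls the algorithm.
Section~\ref{sec-analysis} states and discusses the results, and
Section~\ref{sec-conclusion} concludes. Complete proofs are in the
Appendix.

\section{Related Work}\label{sec-related}
Error feedback goes back, in distributed training, to~\cite{seide}, and it
was analyzed for contractive compressors in~\cite{stich,karimireddy}.
In~\cite{ef21}, the authors introduce EF21, which coincides with \cafe{}
when there is one client. They derive a recursion for the squared error of
the gradient estimate and add a multiple of that error to the loss to form
a Lyapunov function. For strongly convex losses, optimal Lyapunov
functions and tight rates for EF21 and classical error feedback are
obtained in~\cite{tight1,tight2}. Those results concern per-client
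feedback and do not cover the theorem considered here.

The \cafe{} theorem first appeared in~\cite{cafe0}. The only earlier proof
we know is that of its authors, and we compare with the version
in~\cite[Appendix~B]{cafe}, which follows the EF21 pattern. One lemma
compares the gradients at consecutive iterates. A second combines the
first with a variance decomposition over the clients to obtain the error
recursion. The resulting Lyapunov inequality leaves a gradient term at the
final iterate, and a third lemma absorbs it.
Table~\ref{tab-comparison} lists the ingredients of the two proofs.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the \cafe{} theorem}
\label{tab-comparison}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Ingredient} & \textbf{In~\cite{cafe}} & \textbf{Here}\\
\midrule
Jensen's inequality over the clients          & Yes & Yes\\
Smoothness bound from $x^k$ to $x^{k+1}$      & Yes & Yes\\
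Smoothness bound from $x^k$ to $x^{k-1}$      & No  & Yes\\
Summation past round $K$                      & No  & Yes\\
\midrule
Lemma on consecutive gradients                & Yes & No\\
Variance decomposition                        & Yes & No\\
Lemma giving an error recursion               & Yes & No\\
Lyapunov function with a weighted error       & Yes & No\\
Lemma $\sqn{\nabla f}\le 2L(f-f^\star)$       & Yes & No\\
Initial error term                            & Yes & No\\
Second use of the learning rate condition     & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

Our first step, averaging the compression inequality over the clients, is
also used in~\cite{cafe}. Exchanging $\ip{\nabla f(x^k),x^k-x^{k-1}}$ for
a difference of losses is a known device for the heavy-ball method.
Ghadimi, Feyzmahdavian and Johansson~\cite[proofs of Theorems~1
and~4]{ghadimi} bound this product from below by convexity, whereas we
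bound it from above by smoothness. Telescoping losses together with
squared step lengths is also standard for non-convex inertial
methods~\cite{zavriev,ipiano}. Our contribution is to apply these devices
to the compression inequality itself, where they replace the analysis of
the error.

\section{The \cafe{} Framework}\label{sec-framework}
We write $\Cp(v)$ for the vector that the server decodes when a client
encodes $v$.

\begin{definition}\label{def-compression}
A possibly random map $\Cp\colon\R^d\to\R^d$ is a compression operator
with parameter $\omega\in(0,1)$ if
\begin{equation}\label{eq-compression}
  \E\sqn{\Cp(v)-v}\le\omega\sqn{v}\qquad\text{for all }v\in\R^d.
\end{equation}
\end{definition}

As usual, each round draws fresh randomness, so
that~\eqref{eq-compression} holds conditionally on the earlier rounds. The
clients need not be independent of one another.

Algorithm~\ref{alg-cafe} is \cafe{} with local gradient steps, as
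in~\cite[Algorithm~2]{cafe}, where our $\Delta^k$ is called $\Delta_s^k$.
The update rule does not involve the total number of rounds, so it defines
$x^k$ for all $k\ge0$. We put $x^{-1}\coloneqq x^0$, so that
\begin{equation}
  \Delta^k=x^{k+1}-x^k\qquad\text{for all }k\ge-1.
\end{equation}

\begin{algorithm}[htbp]
\caption{Compressed Aggregate Feedback~\cite{cafe,cafe0}}\label{alg-cafe}
\begin{algorithmic}[1]
\State \textbf{Input:} model $x^0$, operator $\Cp$, learning rate $\gamma>0$
\State $\Delta^{-1}\gets0$
\For{$k=0,1,2,\dots$}
  \State The server broadcasts $x^k$ and $\Delta^{k-1}$
  \State Client $n$ uploads an encoding of
  \Statex \hspace{4em} $v_n^k\coloneqq-\gamma\nabla f_n(x^k)-\Delta^{k-1}$
  \State $\Delta^k\gets\Delta^{k-1}+\frac1N\sum_{n=1}^N\Cp(v_n^k)$
  \State $x^{k+1}\gets x^k+\Delta^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec-analysis}
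We work under the two assumptions of~\cite[Theorem~2]{cafe}.

\begin{assumption}[Smoothness]\label{as-smooth}
We have $f\ge f^\star$ for some $f^\star\in\R$, and $\nabla f$ is
$L$-Lipschitz. In particular, for all $x,y\in\R^d$,
\begin{equation}\label{eq-smooth}
  f(y)\le f(x)+\ip{\nabla f(x),y-x}+\frac L2\sqn{y-x}.
\end{equation}
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as-dissim}
For some $B^2\ge1$ and all $x\in\R^d$,
\begin{equation}\label{eq-dissim}
  \frac1N\sum_{n=1}^N\sqn{\nabla f_n(x)}\le B^2\sqn{\nabla f(x)}.
\end{equation}
\end{assumption}

\subsection{Analysis of CAFe}
\begin{theorem}[\cafe{} Convergence~\cite{cafe,cafe0}]\label{thm-cafe}
Let Assumptions~\ref{as-smooth} and~\ref{as-dissim} hold, let
$\omega B^2<1$, and let
\begin{equation}\label{eq-rate}
  0<\gamma\le\gamma_{\max}\coloneqq\frac{1-\omega}{L(1+\omega)}.
\end{equation}
Then, for every $K\ge1$, the iterates of Algorithm~\ref{alg-cafe} obey
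\begin{equation}\label{eq-main}
  \frac1K\sum_{k=0}^{K-1}\E\sqn{\nabla f(x^k)}
  \le\frac{2(f(x^0)-f^\star)}{\gamma K}\cdot\frac{1-\omega}{1-\omega B^2}.
\end{equation}
\end{theorem}
\begin{proof}[Proof Sketch]
Average~\eqref{eq-compression} over the clients and expand both sides. The
only cross terms are $\ip{\nabla f(x^k),\Delta^k}$ and
$\ip{\nabla f(x^k),\Delta^{k-1}}$. Bound them by~\eqref{eq-smooth} with
$x=x^k$ and $y=x^{k\pm1}$, and sum over $k$. The losses telescope,
and~\eqref{eq-rate} lets us discard the squared steps. Appendix~\ref{ap-cafe}
gives the full proof.
\end{proof}

\subsection{Tightness of the bound}
Since~\eqref{eq-main} is asserted for every $K$, it is equivalent to
$S\le U$, where
\begin{equation*}
  S\coloneqq\sum_{k=0}^\infty\E\sqn{\nabla f(x^k)},\quad
  U\coloneqq\frac{2(1-\omega)(f(x^0)-f^\star)}{\gamma(1-\omega B^2)}.
\end{equation*}
The next result is a by-product and is not used in the proof of
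Theorem~\ref{thm-cafe}.

\begin{proposition}[Tightness]\label{prop-tight}
Let $L>0$, $\omega\in(0,1)$ and $B^2\ge1$, with $\omega B^2<1$. There are
two client losses on $\R^2$ satisfying Assumptions~\ref{as-smooth}
and~\ref{as-dissim}, a deterministic compression operator with parameter
$\omega$, and a model $x^0$ such that $S=U>0$ for $\gamma=\gamma_{\max}$
and $S>U$ for every $\gamma>\gamma_{\max}$.
\end{proposition}
\begin{proof}[Proof Sketch]
Take $f(x)=\frac L2\sqn{x}$, two clients that mirror each other, and an
operator that makes the largest permitted error in a fixed direction. Each
per-round estimate in the proof of Theorem~\ref{thm-cafe} is then an
equality, and summing determines the sign of $S-U$. See
Appendix~\ref{ap-tight}.
\end{proof}

\subsection{Discussion of the theoretical results}
The proof shows where each part of Theorem~\ref{thm-cafe} comes from.
After smoothness is applied, both sides of the compression inequality
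consist of a squared gradient, a loss difference and a squared step.
\begin{itemize}
  \item The squared gradients have relative weights $1$ and $\omega B^2$.
  This gives the denominator $1-\omega B^2$.
  \item The loss differences have relative weights $1$ and $\omega$. This
  gives the numerator $1-\omega$.
  \item The squared steps have weights $1-\gamma L$ and
  $\omega(1+\gamma L)$. Condition~\eqref{eq-rate} says precisely that the
  first is at least the second.
\end{itemize}
Proposition~\ref{prop-tight} shows that~\eqref{eq-rate} is necessary
for~\eqref{eq-main} to hold for all operators allowed by
Definition~\ref{def-compression}. It does not assert that \cafe{} diverges
at larger learning rates.

Round $0$ needs no special treatment in our argument. The proof
in~\cite{cafe} takes the error of that round to be zero, although the
algorithm already compresses in round $0$. This does not affect the
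theorem: the omitted term is at most
$\frac{\gamma\omega B^2}{2(1-\omega)}\sqn{\nabla f(x^0)}$, and that proof
discards a negative term of exactly this size.

The other two theorems of~\cite{cafe} treat direct compression (\dcgd) and
a server-guided variant (\cafes). Their predictors depend only on the
current model, and their proofs are already short.
Appendix~\ref{ap-others} recovers both by leaving out the bound towards
$x^{k-1}$.

\section{Conclusion}\label{sec-conclusion}
The convergence of \cafe{} can be established without following its
compression error over time. Because the predictor is the previous step,
smoothness turns both sides of the compression inequality into quantities
of the same form, and one summation gives the theorem. The same
computation identifies a worst-case instance.

\appendices
\section{Proofs of the Convergence Results}
Throughout, we write
\begin{gather*}
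  F_k\coloneqq\E f(x^k)-f^\star,\qquad
  A_k\coloneqq\E\sqn{\nabla f(x^k)},\\
  D_k\coloneqq\E\sqn{\Delta^k}.
\end{gather*}
These numbers are non-negative, with $F_{-1}=F_0$ and $D_{-1}=0$. They are
also finite: by the assumptions, the gradients grow at most linearly and
$f$ at most quadratically, and~\eqref{eq-compression} then gives
$\E\sqn{x^k}<\infty$ by induction.

\subsection{Proof of Theorem~\ref{thm-cafe} (\cafe)}\label{ap-cafe}
\begin{proof}
The average of $\Cp(v_n^k)-v_n^k$ over the clients is
$\Delta^k+\gamma\nabla f(x^k)$. By the convexity of $\sqn{\cdot}$
and~\eqref{eq-compression},
\begin{multline}\label{eq-start}
  \E\sqn{\Delta^k+\gamma\nabla f(x^k)}\\
  \le\frac{\omega}{N}\sum_{n=1}^N\E\sqn{\Delta^{k-1}+\gamma\nabla f_n(x^k)}.
\end{multline}
Expanding the squares and using~\eqref{eq-dissim}, we get
\begin{multline}\label{eq-expanded}
  \gamma^2(1-\omega B^2)A_k+D_k-\omega D_{k-1}\\
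  \le2\gamma\,\E\ip{\nabla f(x^k),\,\omega\Delta^{k-1}-\Delta^k}.
\end{multline}
Inequality~\eqref{eq-smooth} with $x=x^k$ and $y=x^{k\pm1}$ reads
\begin{align}
  -\ip{\nabla f(x^k),\Delta^k}
    &\le f(x^k)-f(x^{k+1})+\tfrac L2\sqn{\Delta^k},\label{eq-forward}\\
  \ip{\nabla f(x^k),\Delta^{k-1}}
    &\le f(x^k)-f(x^{k-1})+\tfrac L2\sqn{\Delta^{k-1}}.\label{eq-backward}
\end{align}
Substituting both into~\eqref{eq-expanded} gives, for every $k\ge0$,
\begin{multline}\label{eq-round}
  \gamma^2(1-\omega B^2)A_k+(1-\gamma L)D_k-\omega(1+\gamma L)D_{k-1}\\
  \le2\gamma\bigl[F_k-F_{k+1}+\omega(F_k-F_{k-1})\bigr].
\end{multline}
Sum this over $0\le k<M$, for any $M\ge K$. Condition~\eqref{eq-rate} says
that $\omega(1+\gamma L)\le1-\gamma L$, and $D_{-1}=0$, so the $D$ terms
have a non-negative sum. Dropping them and the terms $A_k$ with $k\ge K$
leaves
\begin{equation*}
  \frac{\gamma(1-\omega B^2)}{2}\sum_{k=0}^{K-1}A_k
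  \le(1-\omega)F_0+(\omega F_{M-1}-F_M).
\end{equation*}
The last bracket is at most $F_{M-1}-F_M$. A non-negative sequence cannot
fall by a fixed positive amount at every step, so
$\inf_{M\ge K}(F_{M-1}-F_M)\le0$. The left side does not depend on $M$ and
is therefore at most $(1-\omega)F_0$. This is~\eqref{eq-main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-tight} (Tightness)}
\label{ap-tight}
\begin{proof}
Let $b=\sqrt{B^2-1}$ and $x^0=u=(1,0)$, and define
\begin{align*}
  f_{1,2}(s,t)&=\tfrac L2(s^2+t^2)\pm bLst,\\
  \Cp(v)&=v+\sqrt{\omega}\,\norm{v}\,u.
\end{align*}
Then $f(x)=\frac L2\sqn{x}$, we take $f^\star=0$, and
$\nabla f_{1,2}(s,t)=L(s,t)\pm bL(t,s)$. Hence~\eqref{eq-compression},
\eqref{eq-smooth} and~\eqref{eq-dissim} hold with equality everywhere.

Suppose that $x^{k-1}$ and $x^k$ lie on the line $\R u$, as they do for
$k=0$. Then $v_1^k$ and $v_2^k$ differ only in the sign of their second
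coordinate, so both clients make the same error
$\sqrt\omega\,\norm{v_1^k}\,u$. Thus~\eqref{eq-start} is an equality, and
\begin{equation*}
  \Delta^k=-\gamma Lx^k+\sqrt\omega\,\norm{v_1^k}\,u\in\R u.
\end{equation*}
By induction, \eqref{eq-start}--\eqref{eq-round} are equalities for all
$k\ge0$, whatever the value of $\gamma>0$.

Assume first that $S=L^2\sum_k\sqn{x^k}$ is finite. Then $F_k\to0$ and
$R\coloneqq\sum_kD_k$ is finite. Also $R>0$, because $x^k\to0\ne x^0$.
Summing the equality~\eqref{eq-round} over all $k\ge0$ yields
\begin{equation}\label{eq-exact}
  \gamma^2(1-\omega B^2)(S-U)=L(1+\omega)(\gamma-\gamma_{\max})R.
\end{equation}
If $\gamma=\gamma_{\max}$, then $S$ is finite by Theorem~\ref{thm-cafe},
and~\eqref{eq-exact} gives $S=U$, which is positive since $F_0=L/2$. If
$\gamma>\gamma_{\max}$, then either $S=\infty$ or~\eqref{eq-exact}
applies, and $S>U$ in both cases.
\end{proof}

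\subsection{The bounds for \dcgd{} and \cafes}\label{ap-others}
For completeness, we give in our notation the argument
of~\cite[Theorems~1 and~3]{cafe}. In Algorithm~\ref{alg-cafe}, replace the
predictor $\Delta^{k-1}$ by $-\gamma\nabla f_s(x^k)$, where the server
loss $f_s$ satisfies, for all $x$,
\begin{equation*}
  \sum_{n=1}^N\sqn{\nabla f_n(x)-\nabla f_s(x)}
  \le G^2\sum_{n=1}^N\sqn{\nabla f_n(x)}.
\end{equation*}
This is \cafes, and \dcgd{} is the case $f_s=0$, $G^2=1$.
Inequality~\eqref{eq-start} holds with the same replacement, and its right
side is now at most $\gamma^2\omega G^2B^2A_k$. Expanding its left side
and applying~\eqref{eq-forward}, we get
\begin{equation*}
  \gamma^2(1-\omega G^2B^2)A_k+(1-\gamma L)D_k\le2\gamma(F_k-F_{k+1}).
\end{equation*}
If $\gamma\le1/L$ and $\omega G^2B^2<1$, summation gives
\begin{equation*}
  \frac1K\sum_{k=0}^{K-1}A_k\le\frac{2F_0}{\gamma K(1-\omega G^2B^2)}.
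\end{equation*}

\end{document}
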